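\documentclass[oneside,english]{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{example}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spl}{split}

\begin{document}

\title[How to sample when you cannot enumerate]{How to sample when you cannot enumerate: Near-Optimal Designs on Matroids, Paths and Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An unknown mean vector is to be estimated from noisy linear functionals, chosen from a set $X\subseteq\{0,1\}^N$ that is too large to list. The known efficient method for such sets loses a factor linear in the dimension. We give polynomial time algorithms that find D-optimal and G-optimal designs up to a polylogarithmic factor for three classes: the bases of any matroid, the node sets of the paths of any acyclic graph, and the $0/1$ flows of any network. The last class includes the perfect matchings of every bipartite graph. The main tool for flows is a rounding procedure that preserves marginals and has large variance in every direction. As an application, we save a factor of nearly $\sqrt d$ in the regret of efficient contextual bandit algorithms on $d$-dimensional sets of flows or paths.
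\end{abstract}

\maketitle

\section{Introduction}

A switch connects $n$ inputs to $n$ outputs through links with random delays. A test assigns a different output to each input and reports only the total delay. There are at most $n^2$ means to estimate, but there may be $n!$ tests to choose from. Optimal design theory says how often each test should be run, yet its algorithms begin by listing all the tests. Hallak and Mannor \cite{HM} raised this difficulty and proposed to overcome it by using the combinatorial structure of the tests. We study their model under the two criteria of Kiefer and Wolfowitz \cite{KW}.

\begin{problem}\label{prob}
Let $X\subseteq\{0,1\}^N\setminus\{0\}$ be given implicitly, and let $d$ be the dimension of its span. Measuring $x\in X$ returns $w^\top x$ for a fresh $w\sim\mathcal N(\mu,I)$, so the measurement has variance $c(x)=x^\top x$. A \emph{design} is a distribution $p$ on $X$. Its information matrix and its worst standardized prediction variance are
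\[
M(p)=\sum_{x\in X}\frac{p(x)}{c(x)}xx^\top,\qquad
G(p)=\max_{x\in X}\frac{x^\top M(p)^{+}x}{c(x)},
\]
where $G(p)=\infty$ if $M(p)$ has rank less than $d$. Find, in time polynomial in the description of $X$, a design that is \emph{$\alpha$-optimal}, meaning that $G(p)\le\alpha d$.
\end{problem}

The least possible value of $G$ is $d$ \cite{KW}. An $\alpha$-optimal design therefore needs at most $\alpha$ times as many measurements as the best one. It has the same guarantee for the determinant criterion (Proposition \ref{basic}). The next example shows why the obvious designs fail.

\begin{example}
Suppose the switch has all $n^2$ links. By symmetry, the uniform distribution on all permutations is optimal, and $d=(n-1)^2+1$. The uniform distribution on the $n$ cyclic shifts uses each link just as often, but its information matrix has rank $n$. So good marginals are not enough.

Now let input $i$ be linked only to the outputs $j\le i+1$. There are $2^{n-1}$ tests, and exactly one of them uses the link $(n,1)$. The uniform design then has $G\ge2^{n-1}$, although the optimum is at most $n^2$.
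\end{example}

Our main result needs no symmetry or other assumption on the instance.

\begin{thm}\label{main}
There are randomized polynomial time algorithms for Problem \ref{prob} with
\begin{enumerate}
\item[(a)] $\alpha=O(\log^5N)$, when $X$ is the set of bases of a matroid given by an independence oracle;
\item[(b)] $\alpha=O(\log^3N)$, when $X$ consists of the sets of inner nodes of the source-drain paths of a directed acyclic graph (DAG);
\item[(c)] $\alpha=O(\log^2N)$, when $X$ is the set of $0/1$ flows with prescribed supplies and demands in a directed graph.
\end{enumerate}
The output is a list of $O(\alpha d\log(2d/\beta))$ functionals whose uniform distribution is $\alpha$-optimal with probability at least $1-\beta$. The same holds in the classical model $c\equiv1$.
\end{thm}

Part (a) covers the spanning trees of any graph. Part (b) is the principal setup of \cite{HM}, and the proof uses the product distributions proposed there. Part (c) covers bipartite perfect matchings, systems of edge-disjoint paths in a DAG, and binary matrices with given margins and forbidden entries.

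Section 2 reviews related work, and Section 3 collects facts that hold for every $X$. Sections 4, 5 and 6 prove the three parts of Theorem \ref{main}, and the three proofs can be read independently. Section 6 also contains the rounding theorem and a guarantee for the trace criterion. Section 7 treats bandits, and Section 8 lists what remains open.

\section{Previous work}

For an explicit list of functionals, optimal design is a convex program \cite{Puk}. This is also how probes are allocated to a given list of paths in network tomography \cite{He}. Hallak and Mannor \cite{HM} considered implicit sets under the trace criterion. They solved the case of all subsets of a fixed size. For paths they suggested optimizing over product distributions, and they left open the loss that this causes. Design under matroid constraints \cite{MNST} is a different problem: there the experiments are listed, and a matroid restricts which of them may be combined.

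In learning theory the same question arises as the choice of an exploration distribution. Cesa-Bianchi and Lugosi \cite{CL} showed that uniform exploration works for symmetric sets, such as the matchings of a complete bipartite graph and the spanning trees of a complete graph, and that it can fail otherwise. Bubeck, Cesa-Bianchi and Kakade \cite{BCK} used an exactly optimal distribution, without an efficient construction. The barycentric spanners of Awerbuch and Kleinberg \cite{AK} need only linear optimization over $X$, and they give $\alpha=O(d)$; see \cite{ZFLM}. To our knowledge this was the best published guarantee in terms of $d$ for each of the three classes in Theorem \ref{main}. The volumetric spanners of Hazan, Karnin and Meka \cite{HKM} have nearly optimal size. For implicit sets, however, their efficient version covers most of a given log-concave measure rather than every point.

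Two recent works on bandits are close to ours. Maiti et al.\ \cite{Mai} treat paths in a DAG with losses on the edges. They sample from a product distribution and use an estimator made of edge terms and node terms, and Lemma \ref{markov} below is a form of that idea. Qin and Zhang \cite{QZ} give efficient contextual algorithms for combinatorial sets when each chosen coordinate is observed separately, so that only marginals matter.

Dependent rounding \cite{GKPS,CVZ,Ban} is normally designed to make linear functions concentrate. We need the opposite inequality. Our rounding combines repeated squaring of a random walk, as in \cite{PS}, with the loop erasure that underlies cycle representations of Markov chains \cite{Kal}. Section 4 uses swap rounding \cite{CVZ}, approachability \cite{Bla}, and a cut-or-route alternative in the style of \cite{KRV}. The entropy argument in Lemma \ref{heat} is modeled on the heat kernel approach to localization of electrical flows \cite{GNS}.

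\section{The general problem}

We allow $c$ to be any rational affine function with $1\le c(x)\le\rho$ on $X$. This includes $c\equiv1$, and also $c(x)=x^\top x=\one^\top x$ with $\rho=N$. Running times may depend polynomially on $\rho$. We assume $|X|\ge2$ and write $d_0\le d$ for the affine dimension of $X$.

\begin{prop}\label{basic}
Let $p$ be $\alpha$-optimal. Then every design $p'$ satisfies $\det M(p')^{1/d}\le\alpha\det M(p)^{1/d}$, with determinants taken on the span of $X$. Moreover, the empirical distribution of $\lceil8\alpha d\ln(d/\beta)\rceil$ independent samples from $p$ is $2\alpha$-optimal with probability at least $1-\beta$.
\end{prop}

\begin{proof}
Work on the span and put $M=M(p)$. By the inequality of means,
\[
\det(M^{-1}M(p'))^{1/d}\le\tr(M^{-1}M(p'))/d\le G(p)/d\le\alpha.
\]
For $x\sim p$, the matrix $M^{-1/2}xx^\top M^{-1/2}/c(x)$ has mean $I$ and norm at most $\alpha d$. By the matrix Chernoff bound \cite{Tro}, the average of $T$ copies dominates $I/2$ except with probability $d\,e^{-T/(8\alpha d)}$.
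\end{proof}

It is convenient to work with the measure $\xi=p/c$. For a function $h$ on $X$ write $\xi(h)=\sum_x\xi(x)h(x)$.

\begin{defn}
A measure $\xi$ on $X$ is \emph{$\Lambda$-good} if $\xi(c)=1$ and
\begin{equation}\label{good}
h(x)^2\le\Lambda\,c(x)\,\xi(h^2)\qquad\text{for all }x\in X\text{ and all affine }h.
\end{equation}
It is \emph{efficient} if $\xi(1)$ can be computed, and $\xi/\xi(1)$ can be sampled, in expected polynomial time.
\end{defn}

Recall that $z^\top M^+z=\sup_\theta(\theta^\top z)^2/\theta^\top M\theta$ for $z$ in the range of $M$, and that the supremum is infinite for other $z$. So a $\Lambda$-good measure gives a design $p=c\,\xi$ with $G(p)\le\Lambda$. If $\xi$ is efficient, we can sample $p$ by drawing $x$ from $\xi/\xi(1)$ and accepting it with probability $c(x)/\rho$. By Proposition \ref{basic}, Theorem \ref{main} follows once we construct efficient $O(\alpha d)$-good measures. In doing so we may replace $X$ by any affinely isomorphic set.

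The following lemma chooses marginals. It computes an approximate analytic center.

\begin{lem}\label{balance}
Let $s_1,\dots,s_k$ be affine functions that take values in $\{0,1\}$ on $X$, none of them identically zero. With $O(k\log(2k\rho))$ linear optimizations over $X$ we can find an explicit measure $\xi$ with $\xi(c)=1$ and
\[
\sum_{i=1}^k\frac{s_i(x)}{\xi(s_i)}\le2k\,c(x)\qquad\text{for all }x\in X.
\]
In particular $\xi(s_i)\ge1/(2k\rho)$ for all $i$, and $\xi(1)\le1$.
\end{lem}

\begin{proof}
For each $i$ find $x^i$ with $s_i(x^i)=1$, and give it mass $1/(kc(x^i))$. The potential $\sum_i\ln\xi(s_i)$ is then at least $-k\ln(k\rho)$. It is never positive, because $s_i\le c$.

One linear optimization finds a point $x$ that violates the required inequality, if there is one. In that case add mass $1/(2kc(x))$ at $x$ and divide the measure by $1+1/(2k)$. The numbers $r_i=s_i(x)/(2kc(x)\xi(s_i))$, computed before the update, have sum greater than $1$. So the potential grows by
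\[
\sum_i\ln(1+r_i)-k\ln\Big(1+\frac1{2k}\Big)\ge\ln2-\frac12>0.\qedhere
\]
\end{proof}

\section{Binary functionals from a matroid}

The subsets of a fixed size are the bases of a uniform matroid, and for them symmetry gives the answer \cite{HM}. We now let $X$ be the set of bases of an arbitrary matroid on $[N]$, with rank function $r$. All bases have the same size, so $c$ is constant in both noise models and we take $c\equiv1$.

We use standard facts about matroids \cite{Oxl}. The dimension $d_0$ is $N$ minus the number of connected components. After removing loops and coloops we thus have $N\le2d_0$. The connectivity function
\[
\lambda(S)=r(S)+r([N]\setminus S)-r([N])=\max_{x,x'\in X}(x-x')^\top\one_S
\]
is nonnegative, symmetric and submodular. It vanishes exactly on the unions of components. For disjoint sets $A$ and $B$, let $\kappa(A,B)$ be the minimum of $\lambda(S)$ over $A\subseteq S\subseteq[N]\setminus B$. Tutte's linking theorem \cite{Tut} gives bases $x,x'$ that agree outside $A\cup B$ and satisfy $(x-x')^\top\one_A=\kappa(A,B)$. These bases and a minimizing $S$ can be found in polynomial time by matroid intersection.

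For a partition $\cP$ of $[N]$, let $\Pi_\cP$ be the orthogonal projection onto the vectors that are constant on each part. Put
\[
\spl_\cP(S)=\sum_{C\in\cP}\min\{|C\cap S|,|C\setminus S|\}.
\]
We will either find informative pairs of bases or refine $\cP$ along a weak separation.

\begin{lem}\label{oracle}
There is $K_0=O(\log^2N)$ with the following property. Given $\cP$, a number $\epsilon\in(0,1]$, and vectors $a_1,\dots,a_N$ with Gram matrix $Q$, we can find in expected polynomial time one of the following:
\begin{enumerate}
\item[(i)] a difference $z$ of two bases with $z^\top Qz\ge(\epsilon/K_0)\tr(Q(I-\Pi_\cP))$;
\item[(ii)] a set $S$ with $\lambda(S)<\epsilon\spl_\cP(S)$.
\end{enumerate}
\end{lem}

\begin{proof}
The number $W=\tr(Q(I-\Pi_\cP))$ is the sum of the squared distances of the $a_u$ from the centroids of their parts. We may assume $W>0$. Pair up the elements of each part at random, leaving out at most one. The expected sum of $|a_u-a_v|^2$ over the pairs is at least $W$. Hence a maximum weight pairing inside the parts has weight at least $W$. Sort its pairs by decreasing distance. For some $k$, the $k$th distance $\delta$ satisfies $k\delta^2\ge W/(1+\ln N)$. Keep the first $k$ pairs.

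Let $\gamma$ be a standard Gaussian vector and let $\zeta$ be uniform on $[0,4)$. Put $\theta_u=\gamma^\top a_u/\delta+\zeta$ modulo $4$, and let
\[
A=\{u:\theta_u\in[0,1)\},\qquad B=\{u:\theta_u\in[2,3)\}.
\]
For a kept pair $uv$, the variable $\theta_u$ is uniform and independent of $\gamma$. The difference $\theta_v-\theta_u$ is a Gaussian of variance at least $1$ taken modulo $4$, so its density exceeds $1/20$ everywhere. Thus $u\in A$ and $v\in B$ with probability at least $1/80$. It follows that, with probability at least $1/160$, the number $k'$ of kept pairs joining $A$ to $B$ is at least $k/160$.

Put $\ell=2\ln(320N^2)$. Except with probability $1/320$, all $u,v$ satisfy $(\gamma^\top(a_u-a_v))^2\le\ell|a_u-a_v|^2$. In that case $|a_u-a_v|^2\ge\delta^2/\ell$ for all $u\in A$ and $v\in B$. We repeat the experiment until this inequality and $k'\ge k/160$ both hold.

If $\kappa(A,B)<\epsilon k'$, the minimizing set $S$ separates $k'$ disjoint pairs, each inside a part. Then $\spl_\cP(S)\ge k'$ and (ii) holds.

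Otherwise take $x,x'$ from the linking theorem. While they differ, the symmetric exchange property gives $u\in x\setminus x'$ and $v\in x'\setminus x$ such that $x-u+v$ and $x'-v+u$ are both bases. Performing one of these two exchanges moves the midpoint by $\pm(\one_u-\one_v)/2$. Choose the sign that has a nonnegative $Q$-inner product with the displacement so far.

The process ends at a single base $\hat x$. The exchanged pairs match the original $x\setminus x'$ with $x'\setminus x$ inside $A\cup B$, so at least $\kappa(A,B)\ge\epsilon k'$ of them join $A$ to $B$. The total displacement therefore has squared $Q$-norm at least
\[
\frac{\epsilon k'\delta^2}{4\ell}\ge\frac{\epsilon W}{640\,\ell\,(1+\ln N)}.
\]
It is the average of $\hat x-x$ and $\hat x-x'$ for the original $x,x'$, so one of these satisfies (i).
\end{proof}

\begin{thm}\label{matroid}
For the bases of any matroid, an explicit $O(d\log^5N)$-good measure can be computed in expected polynomial time.
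\end{thm}

\begin{proof}
Let $\cP_0$ be the partition into components, and write $\Pi_0=\Pi_{\cP_0}$. Fix a base $x^0$. The graph of single exchanges at $x^0$ has the same components as the matroid. Let $M_*$ be the average of $zz^\top$ over the exchanges $z=\one_u-\one_v$ of a spanning forest of this graph. The nonzero Laplacian eigenvalues of a forest are at least $N^{-2}$, so $M_*\succeq N^{-3}(I-\Pi_0)$.

\emph{The construction.} Let $J=\lceil\log_2N\rceil$ and $\epsilon_j=2^{j-J}$. We run stages $j=0,\dots,J$, starting with $\cP=\cP_0$. Each stage inherits the partition of the previous one.

In stage $j$ put $D=(\epsilon_j/K_0)(I-\Pi_\cP)$ and $\Delta=0$, and repeat the following step $T=9N^8$ times. Apply Lemma \ref{oracle} with $\epsilon_j$ and a rational Gram matrix within Frobenius distance $1$ of the positive part $\Delta_+$. In case (i), add $F=D-zz^\top$ to $\Delta$. In case (ii), split every part of $\cP$ along $S$ and restart the stage. There are fewer than $N$ restarts in all. There are none in stage $0$, where (ii) would force $\lambda(S)=0$ and hence $\spl_\cP(S)=0$.

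In case (i) we have $\|F\|_{\rm F}\le2N$ and $\tr(\Delta_+F)\le2N$. The norm of the positive part of a matrix is its distance from the negative semidefinite cone. Hence
\[
\|(\Delta+F)_+\|_{\rm F}^2\le\|\Delta_++F\|_{\rm F}^2\le\|\Delta_+\|_{\rm F}^2+9N^2 .
\]
Also $\Delta\Pi_0=0$. So a completed stage has $\Delta/T\preceq N^{-3}(I-\Pi_0)$. Let $\cP_j$ be its partition, $\Pi_j$ the corresponding projection, and $M_j$ the average of its $T$ matrices $zz^\top$. We obtain
\begin{equation}\label{stage}
M_j+M_*\succeq\frac{\epsilon_j}{K_0}(I-\Pi_j).
\end{equation}

\emph{Bases differ little across the parts.} Let $\Psi(\cP)=\E\lambda(U)$, where $U$ is a uniformly random union of parts. Then $\Psi(\cP_0)=0$. Submodularity and symmetry give
\[
\lambda(U\cap S)+\lambda(U\setminus S)\le\lambda(U\cap S)+\lambda(U\cup S)+\lambda(S)\le\lambda(U)+2\lambda(S).
\]
After a split along $S$, a random union of parts has the form $(U_1\cap S)\cup(U_2\setminus S)$, with $U_1,U_2$ independent copies of $U$. So the split raises $\Psi$ by at most $2\lambda(S)$. An element lies on the smaller side of a split part at most $\log_2N$ times. The values $\spl_\cP(S)$ therefore sum to at most $N\log_2N$, and $\Psi(\cP_j)\le2\epsilon_jN\log_2N$.

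Let $z$ be a difference of two bases, and let $U^*$ be the union of the parts $C\in\cP_j$ with $z^\top\one_C>0$. The set $U'=U\triangle U^*$ has the same law as $U$, and
\[
\lambda(U^*)\le\lambda(U\setminus U')+\lambda(U'\setminus U)\le\lambda(U)+\lambda(U').
\]
Thus $\lambda(U^*)\le2\Psi(\cP_j)$. Since $|z_u|\le1$ and $z^\top\one=0$,
\begin{equation}\label{across}
|\Pi_jz|^2\le\sum_{C\in\cP_j}|z^\top\one_C|\le2\lambda(U^*)\le8\epsilon_jN\log_2N.
\end{equation}

\emph{Combining the scales.} Put $\Pi_{J+1}=I$. Then $z=\sum_{j=0}^Jz_j$, where $z_j=(\Pi_{j+1}-\Pi_j)z$ lies in the range of $I-\Pi_j$. We have $|z_j|^2\le16\epsilon_jN\log_2N$, by \eqref{across} for $j<J$ and trivially for $j=J$. By \eqref{stage},
\[
(\theta^\top z)^2\le16K_0(J+1)N\log_2N\sum_{j=0}^J\theta^\top(M_j+M_*)\theta=O(N\log^5N)\,\theta^\top\bar M\theta,
\]
where $\bar M$ is the average of the matrices $(M_j+M_*)/2$.

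By construction, $\bar M=\E(x'-x'')(x'-x'')^\top$ for an explicit random pair of bases. Let $\xi$ choose $x^0$ with probability $1/2$, and each of $x',x''$ with probability $1/4$. For an affine $h$ with linear part $\theta$ we have $\theta^\top\bar M\theta\le8\xi(h^2)$ and $h(x^0)^2\le2\xi(h^2)$. Writing $h(x)=h(x^0)+\theta^\top(x-x^0)$ gives \eqref{good}.
\end{proof}

\section{Paths with randomness in the nodes}

Take a simple DAG with edge set $E$, a source $o$, a drain, and $N$ inner nodes, each lying on a source-drain path. A path is measured through its vector $x\in\{0,1\}^N$ of inner nodes. We write $\chi(x)\in\{0,1\}^E$ for its edge vector. The graph may have about $N^2$ edges, while we aim for $G$ close to $N$. So we cannot afford to explore every edge well.

\subsection{Product measures}

In this section a \emph{flow} is a vector $z\in\R^E$, of any sign, that is conserved at the inner nodes. Its throughput at a node $u$ is $z_u=\sum_vz_{uv}$. A strictly positive flow $y$ defines the \emph{product measure}
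\[
\xi_y(x)=y_o\prod_{uv\in\chi(x)}\frac{y_{uv}}{y_u},
\]
which has mass $y_o$ and satisfies $\xi_y(\chi)=y$. When $c$ is constant, the design $c\,\xi_y$ is a product distribution in the sense of \cite{HM}. When $c(x)=x^\top x$, it is a product distribution reweighted by path length.

\begin{lem}\label{markov}
For every flow $z$ and every $\theta\in\R^E$,
\[
(\theta^\top z)^2\le\xi_y\big((\theta^\top\chi)^2\big)\sum_e\frac{z_e^2}{y_e}.
\]
\end{lem}

\begin{proof}
Put $r_e=z_e/y_e$ and $r_u=z_u/y_u$. The derivative of $\ln\xi_{y+\epsilon z}(x)$ at $\epsilon=0$ is
\[
S(x)=r_o+\sum_{uv\in\chi(x)}(r_{uv}-r_u).
\]
Differentiating $\xi_{y+\epsilon z}(\chi)=y+\epsilon z$ gives $\xi_y(S\chi)=z$. The summands of $S$ are martingale differences along the path, so
\[
\xi_y(S^2)=y_or_o^2+\sum_u\Big(\sum_vy_{uv}r_{uv}^2-y_ur_u^2\Big)\le\sum_ey_er_e^2,
\]
where $u$ ranges over the source and the inner nodes. Now apply the Cauchy--Schwarz inequality to $\theta^\top z=\xi_y(S\,\theta^\top\chi)$.
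\end{proof}

\subsection{Choosing the flow}

To predict the value of a path we may use any flow with the same throughputs. This freedom is described by the \emph{split graph}. It has a vertex $u^+$ for each node other than the drain, a vertex $v^-$ for each node other than the source, and an edge $u^+v^-$ for each $uv\in E$. Let $\partial z$ denote the vector of net outflows of $z$ in this graph. If $\partial z=\partial\chi(x)$, then $z$ is a flow with the same throughputs as the path $x$. The edges of a path form a matching in the split graph.

\begin{lem}\label{heat}
Let $U$ be the edge set of an oriented simple graph on $n$ vertices, with weights $y_e>0$ and weighted degrees at most $1$. In time polynomial in the input size and $1/\min_ey_e$, we can compute numbers $\ell_e\ge0$ with $\sum_ey_e\ell_e\le8n\ln n$ and the following property. For every matching $S\subseteq U$ there is $z\in\R^U$ with
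\[
\partial z=\partial\one_S,\qquad\sum_e\frac{z_e^2}{y_e}\le\sum_{e\in S}\ell_e.
\]
\end{lem}

\begin{proof}
Let $L$ be the weighted Laplacian and put $H=I-L/2$. This matrix is symmetric and stochastic, and its diagonal entries are at least $1/2$. Let $T=\lceil n^2/\min_ey_e\rceil$. With the convention $0/0=0$, define
\[
\ell_{uv}=2\sum_{j=0}^{T-1}\sum_w\frac{\big((H^j)_{uw}-(H^j)_{vw}\big)^2}{(H^j)_{uw}+(H^j)_{vw}}.
\]

Put $b=\partial\one_S$, and let $z$ be the electrical flow with $\partial z=b$. Its energy $\sum_ez_e^2/y_e$ equals $b^\top L^+b$. Every nonzero eigenvalue $\sigma$ of $L$ lies in $[1/T,2]$, so $\sum_{j<T}(1-\sigma/2)^{2j}\ge1/(2\sigma)$. Therefore $b^\top L^+b\le2\sum_{j<T}|H^jb|^2$. Since $S$ is a matching,
\[
\sum_{uv\in S}\big((H^j)_{uw}+(H^j)_{vw}\big)\le1\qquad\text{for every }w.
\]
The Cauchy--Schwarz inequality in each coordinate of $H^jb$ now gives $b^\top L^+b\le\sum_{e\in S}\ell_e$.

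To bound $\sum_ey_e\ell_e$, let $q$ be a probability vector and $q'=Hq$. The entropy of $q'$ exceeds that of $q$ by
\[
\sum_{u,v}H_{uv}q_v\ln\frac{q_v}{q'_u}
\ge\sum_{u,v}H_{uv}\big(\sqrt{q_v}-\sqrt{q'_u}\big)^2
\ge\sum_{u,v}H_{uu}H_{uv}\big(\sqrt{q_u}-\sqrt{q_v}\big)^2 .
\]
The first step uses $a\ln(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$. For the second, note that for fixed $u$ the middle sum is at least the variance of $\sqrt{q_v}$ under row $u$ of $H$. The right side is at least
\[
\frac12\sum_{uv\in U}y_{uv}\big(\sqrt{q_u}-\sqrt{q_v}\big)^2\ge\frac14\sum_{uv\in U}y_{uv}\frac{(q_u-q_v)^2}{q_u+q_v}.
\]
Take $q=H^j\one_w$. For each $w$ the entropy gains sum to at most $\ln n$, which proves the bound.
\end{proof}

\begin{thm}\label{nodes}
For every DAG, an $O(d\log^3N)$-good product measure can be computed in deterministic polynomial time.
\end{thm}

\begin{proof}
Suppose a component of the split graph is a single edge $u^+v^-$. Then $u$ and $v$ lie on the same paths, and contracting $uv$ replaces $X$ by an affinely isomorphic set. So we may assume that each component has at least three of the $n=2N+2$ vertices.

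A vector of $N+1$ throughputs, with the source value also required at the drain, comes from a flow exactly when it satisfies one balance equation for each component. Every flow is a linear combination of paths, as one sees by adding a large positive flow to it. Hence $d_0+1\ge n/2-n/3$, and $n=O(d)$.

Start with $U_1=E$. In round $i$, apply Lemma \ref{balance} to the edge vectors of the paths and the functions $\chi_e$, $e\in U_i$. The edge loads of the resulting measure form a nonnegative flow $y^i$ of value at most $1$, and
\[
\sum_{e\in\chi(x)\cap U_i}\frac1{y^i_e}\le2|U_i|\,c(x)\qquad\text{for every path }x.
\]
Apply Lemma \ref{heat} to the edges $U_i$ of the split graph with weights $y^i$, and call the result $\ell^i$. At least half of these edges satisfy $y^i_e\ell^i_e\le16n\ln n/|U_i|$. Let $F_i$ be the set of those that do, and put $U_{i+1}=U_i\setminus F_i$. Then
\[
\sum_{e\in\chi(x)\cap F_i}\ell^i_e\le32\,c(x)\,n\ln n .
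\]

After $J=O(\log n)$ rounds the sets $F_i$ partition $E$. Let $y=\frac1J\sum_iy^i$. This flow is strictly positive, and $\xi_y(c)=1$ because $c$ is affine.

Fix a path $x$. Let $z^i$ be the vector that Lemma \ref{heat} gives for the matching $\chi(x)\cap F_i$. Then $z=\sum_iz^i$ is a flow with the throughputs of $x$, and
\[
\sum_e\frac{z_e^2}{y_e}\le J\sum_i\sum_{e\in U_i}\frac{(z^i_e)^2}{y^i_e}\le32J^2c(x)\,n\ln n.
\]
An affine function $h$ of the node vector can be written as $\theta^\top\chi$, where $\theta_{uv}$ depends only on $u$. Then $h(x)=\theta^\top z$, and Lemma \ref{markov} gives \eqref{good}.
\end{proof}

\section{Flows with randomness on the edges}

Let $(V,E)$ be a directed graph with $N$ edges. Cycles, loops and parallel edges are allowed. Now $\partial$ denotes net outflow in this graph, and a \emph{circulation} is a vector $z\in\R^E$ with $\partial z=0$. For $b\in\mathbb Z^V$ let
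\[
X=\{x\in\{0,1\}^E:\partial x=b\},\qquad P=\{f\in[0,1]^E:\partial f=b\}.
\]
By flow integrality, any rational $f\in P$ can be written in polynomial time as a convex combination of points of $X$.

For weights $g_e>0$ and $\theta\in\R^E$, define the energy
\[
\En_g(\theta)=\min_{\phi\in\R^V}\sum_{e=uv}g_e\big(\theta_e-\phi(v)+\phi(u)\big)^2.
\]
Circulations are orthogonal to potential differences, so
\begin{equation}\label{dual}
(\theta^\top z)^2\le\En_g(\theta)\sum_e\frac{z_e^2}{g_e}\qquad\text{for every circulation }z.
\end{equation}
The energy is the variance of $\theta^\top z$ when the $z_e$ are independent Gaussians with variances $g_e$, conditioned on $\partial z=0$. We show that a fractional flow can be rounded with almost this much variance, for all $\theta$ at once.

\subsection{Rounding with large variance}

In a DAG one could follow a memoryless walk. In a graph with cycles the walk may use an edge many times, and then it is not a feasible measurement. We therefore erase its loops at every dyadic time scale. The next lemma shows that the erased loops retain the energy.

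\begin{lem}\label{loops}
Let $g$ be a rational circulation with $\delta\le g_e\le1$ for all $e$, where $\delta>0$, and let $J=\lceil\log_2(4N^2/\delta)\rceil$. There is a measure $\nu$ of mass at most $N+1$ on the circulations in $[0,2]^E$ such that
\[
\int y\,d\nu=g,\qquad\int(\theta^\top y)^2d\nu\ge\frac{\En_g(\theta)}{4J}\quad\text{for all }\theta.
\]
Its mass is known, and it can be sampled in time polynomial in the input size and $1/\delta$.
\end{lem}

\begin{proof}
Let $g_v$ be the total weight leaving $v$, and put $m_j=2^{-j}\sum_eg_e$. Consider the random walk that starts at $v$ with probability $g_v/m_0$ and leaves $v$ along an edge $e$ with probability $g_e/g_v$. It is stationary because $g$ is a circulation.

To a walk of $2^j$ steps we assign a walk $\gamma_j$ that has the same endpoints and repeats no edge. We identify $\gamma_j$ with its vector in $\{0,1\}^E$. For $j=0$ it is the single edge. For a walk of $2^{j+1}$ steps, let $\gamma'_j$ and $\gamma''_j$ be assigned to its two halves. Concatenate them and erase cycles in order of appearance, until a simple and possibly empty path $\gamma_{j+1}$ remains. The erased part
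\[
y_{j+1}=\gamma'_j+\gamma''_j-\gamma_{j+1}
\]
is a circulation in $\{0,1,2\}^E$. For $1\le j\le J$, let $\nu_j$ be $m_j$ times the law of $y_j$.

\emph{The mean.} Both halves have the same law, so $m_j\E\gamma_j=m_{j+1}\E\gamma_{j+1}+m_{j+1}\E y_{j+1}$. Since $m_0\E\gamma_0=g$, we get
\[
\sum_{j=1}^J\int y\,d\nu_j=g-m_J\E\gamma_J.
\]
We supply the missing term separately. Let $\pi_{uv}$ be the probability that the walk of $2^J$ steps starts at $u$ and ends at $v$. Whenever $\pi_{uv}>0$, draw $\gamma^{uv}$ from the law of $\gamma_J$ given these endpoints. The vector $y_0=m_J\sum_{u,v}\pi_{uv}\gamma^{uv}$ has mean $m_J\E\gamma_J$ and entries at most $m_J\le1$. It is a circulation because the two endpoints have the same law. Let $\nu_0$ be its law, and put $\nu=\sum_{j=0}^J\nu_j$.

The mass of $\nu$ is at most $1+m_0\le N+1$. All walks have $O(N^2/\delta)$ steps, and the conditioned ones can be sampled using powers of the transition matrix.

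\emph{The second moment.} Fix $\theta$ and define
\[
\En_j=m_j\min_\phi\E\big(\theta^\top\gamma_j-\phi(\text{end})+\phi(\text{start})\big)^2 .
\]
Then $\En_0=\En_g(\theta)$. We claim that for $0\le j<J$,
\begin{equation}\label{step}
\sqrt{\En_j}\le\sqrt{\En_{j+1}}+\Big(\int(\theta^\top y)^2d\nu_{j+1}\Big)^{1/2}.
\end{equation}
None of these quantities changes when a potential difference is added to $\theta$. So we may assume that $\phi=0$ attains the minimum in $\En_j$.

Let $v_0,v_1,v_2$ be the start, middle and end of a walk of $2^{j+1}$ steps. Put $A'=\theta^\top\gamma'_j$, $A''=\theta^\top\gamma''_j$ and $\sigma^2=\E(A')^2=\En_j/m_j$. Optimality of $\phi=0$ means that $\E[A'(\phi(v_1)-\phi(v_0))]=0$ for all $\phi$. As $v_0$ and $v_1$ have the same law, there is a single function $\psi$ with
\[
\E[A'\mid v_0=v]=\E[A'\mid v_1=v]=\psi(v).
\]
The same holds for $A''$ with $v_1$ and $v_2$. Define
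\[
S=A'+A''-\psi(v_1).
\]
The two halves are independent given $v_1$. Hence the conditional mean of $S$ is $A'$ given the first half, and $A''$ given the second half. This has three consequences:
\[
\E[S(A'+A'')]=2\sigma^2,\qquad
\E S^2=2\sigma^2-\E\psi(v_1)^2\le2\sigma^2,
\]
\[
\E[S(\phi(v_2)-\phi(v_0))]=\E[\psi(v_2)\phi(v_2)]-\E[\psi(v_0)\phi(v_0)]=0 .
\]
By the Cauchy--Schwarz inequality, every $\phi$ satisfies
\[
m_{j+1}\E\big(A'+A''-\phi(v_2)+\phi(v_0)\big)^2\ge2m_{j+1}\sigma^2=\En_j.
\]
Substitute $A'+A''=\theta^\top\gamma_{j+1}+\theta^\top y_{j+1}$, and take the $\phi$ that is optimal for $\En_{j+1}$. The triangle inequality in $L^2$ gives \eqref{step}.

Finally, add a potential difference to $\theta$ so that $\sum_eg_e\theta_e^2=\En_0$. Then $(\theta^\top\gamma_J)^2\le\En_0N/\delta$, and so $\En_J\le2^{-J}N^2\En_0/\delta\le\En_0/4$. Summing \eqref{step} yields
\[
\frac12\sqrt{\En_0}\le\sum_{j=1}^J\Big(\int(\theta^\top y)^2d\nu_j\Big)^{1/2}\le\Big(J\int(\theta^\top y)^2d\nu\Big)^{1/2}.\qedhere
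\]
\end{proof}

The measure $\nu$ may have mass of order $N$. To avoid losing this factor, we superpose many of its samples in a single measurement.

\begin{thm}\label{round}
Let $f\in P$ be rational, with $\delta\le f_e\le1-\delta$ for all $e$, where $\delta>0$. In expected time polynomial in the input size and $1/\delta$, we can sample $x\in X$ such that
\[
\E x=f,\qquad\Var(\theta^\top x)\ge\frac1K\,\En_{f(1-f)}(\theta)\quad\text{for all }\theta\in\R^E,
\]
where $K=O(\log(2N)\log(N/\delta))$.
\end{thm}

\begin{proof}
Draw $x^0\in X$ from any distribution with mean $f$, and condition on it. Reverse the edges with $x^0_e=1$, and let $\Sigma$ be the diagonal matrix with entries $1-2x^0_e$. In the new graph, $g=\Sigma(f-x^0)$ is a circulation with $g_e\in\{f_e,1-f_e\}$. Every circulation $Y\in[0,1]^E$ of the new graph gives a point $x^0+\Sigma Y\in P$. The $g$-energy of $\vartheta=\Sigma\theta$ in the new graph equals that of $\theta$ in the old one, so it is at least $\En:=\En_{f(1-f)}(\theta)$.

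Take $\nu$ and $J$ from Lemma \ref{loops}. Put $R=\lceil24\ln(2N)\rceil$ and $T=RN$. Draw $y_1,\dots,y_T$ independently from $\nu/(4N)$, placing the remaining probability at $0$. Then $\E y_i=g/(4N)$. Since $y_i=0$ with probability at least $1/2$,
\[
\Var(\vartheta^\top y_i)\ge\frac12\E(\vartheta^\top y_i)^2\ge\frac{\En}{32NJ}.
\]
The vectors
\[
Y_k=\Big(1-\frac kT\Big)\frac g4+\frac1R\sum_{i\le k}y_i,\qquad0\le k\le T,
\]
are nonnegative circulations and form a martingale. Let $\tau$ be the first $k$ at which some coordinate of $\sum_{i\le k}y_i$ exceeds $R/2$, with $\tau=T$ if there is none. Every coordinate of $Y_\tau$ is at most $1/4+1/2+2/R\le1$. So $x^0+\Sigma Y_\tau\in P$, and we output a random $x\in X$ with this mean.

We have $\E[x\mid x^0]=x^0+(f-x^0)/4$, and therefore $\E x=f$.

Each coordinate of $\frac12\sum_{i\le T}y_i$ is a sum of independent variables in $[0,1]$, with mean at most $R/8$. By the Chernoff bound it exceeds $R/4$ with probability at most $e^{-R/24}\le1/(2N)$. Thus $\Pr(\tau\ge i)\ge1/2$ for all $i\le T$. Martingale increments are orthogonal, so given $x^0$,
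\[
\Var(\vartheta^\top Y_\tau)=\frac1{R^2}\sum_{i=1}^T\Pr(\tau\ge i)\Var(\vartheta^\top y_i)\ge\frac{\En}{64RJ}.
\]
By the law of total variance, $\Var(\theta^\top x)$ is at least as large. We may take $K=64RJ$.
\end{proof}

\subsection{The designs}

Call an edge \emph{active} if its coordinate is not constant on $X$. The barycenter of $X$ lies strictly between $0$ and $1$ on the active edges. Hence the span $Z$ of the differences of points of $X$ is the space of all circulations on the active edges.

\begin{thm}\label{flows}
For the $0/1$ flows of any network, an efficient $O(d\log^2(N\rho))$-good measure can be constructed in polynomial time.
\end{thm}

\begin{proof}
Delete the inactive edges and adjust $b$. No vertex now has degree $1$. Suppose a vertex has degree $2$ and meets two different edges. The value on one edge determines the value on the other, and since both are active, this is a bijection of $\{0,1\}$. Contracting one of them therefore gives an affinely isomorphic set of flows. After all such contractions, every component with more than one vertex has minimum degree at least $3$. So $d_0=\dim Z\ge N/3$.

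Apply Lemma \ref{balance} to the $k=2N+1$ functions $1$, $x_e$ and $1-x_e$. Let $t\le1$ be the mass of the resulting measure and $f$ its barycenter. Then $t\,c(f)=1$, both $f_e$ and $1-f_e$ are at least $\delta=1/(2k\rho)$, and
\begin{equation}\label{center}
1+\sum_e\Big(\frac{x_e}{f_e}+\frac{1-x_e}{1-f_e}\Big)\le2kt\,c(x)\qquad\text{for all }x\in X.
\end{equation}

Let $q$ be the distribution that Theorem \ref{round} gives for $f$, and put $\xi=tq$. Then $\xi(c)=1$. For an affine $h$ with linear part $\theta$, write $h(x)=h(f)+\theta^\top(x-f)$. By \eqref{dual}, Theorem \ref{round} and the Cauchy--Schwarz inequality,
\[
h(x)^2\le\big(h(f)^2+\Var_qh\big)\Big(1+K\sum_e\frac{(x_e-f_e)^2}{f_e(1-f_e)}\Big).
\]
The first factor is $\xi(h^2)/t$. Since $x_e\in\{0,1\}$, each term of the sum is at most the corresponding term in \eqref{center}. So $\xi$ is $2kK$-good, and $k=O(d)$.
\end{proof}

Theorems \ref{matroid}, \ref{nodes} and \ref{flows} together prove Theorem \ref{main}.

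The rounding works for any marginals, so it also bears on the trace criterion of \cite{HM} and the eigenvalue criterion of \cite{CL}. Let $b\ne0$, and let $\Pi$ be the orthogonal projection onto $Z$. The vector $\Pi\mu$ determines all differences between functionals, and the error covariance of its estimate is $\Pi M^+\Pi$. We regard this error as infinite unless $Z$ lies in the range of $M$.

\begin{cor}\label{trace}
Suppose every active edge lies on a cycle of at most $r$ active edges, with directions ignored. For each of the criteria $\tr(\Pi M^+\Pi)$ and $\|\Pi M^+\Pi\|$, a design within a factor $O(r\log^2(N\rho))$ of the optimum can be sampled in expected polynomial time.
\end{cor}

\begin{proof}
All sums and maxima are over active edges. The assumption gives $\Pi_{ee}=\max_{z\in Z}z_e^2/|z|^2\ge1/r$. For a measure with mass $t$ and barycenter $f$, put
\[
u_e=\frac1{tf_e(1-f_e)}=\frac1{tf_e}+\frac1{t-tf_e}.
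\]
Since $b\ne0$, the function $x_e-f_e$ agrees on $X$ with a linear function. Testing against it shows that $z^\top M^+z\ge z_e^2u_e$ for $z\in Z$. Taking $z=\Pi\one_e$, we see that every design satisfies
\[
\tr(\Pi M^+\Pi)\ge\frac1r\sum_e\Pi_{ee}u_e,\qquad\|\Pi M^+\Pi\|\ge\frac1r\max_eu_e .
\]
By \eqref{dual}, the rounded measure $tq$ satisfies $z^\top M^+z\le K\sum_ez_e^2u_e$ on $Z$. Its two criteria are thus at most $K\sum_e\Pi_{ee}u_e$ and $K\max_eu_e$.

Both $\sum_e\Pi_{ee}u_e$ and $\max_eu_e$ are convex in $(t,tf)$, which ranges over an explicit polytope. Restrict to averages of a point of this polytope with the point given by Lemma \ref{balance}, applied as in \eqref{center}. This at most doubles each $u_e$ and ensures $1/\delta=O(N\rho)$. Minimize within a factor $2$ by convex programming, and round.
\end{proof}

\section{Online bandits}

We apply the designs to the contextual model of Zhu, Foster, Langford and Mineiro \cite{ZFLM}. In round $i$ the learner sees a context and plays $x_i\in X$. It observes a single reward with mean $h^*_i(x_i)$, where $h^*_i$ is an unknown affine function determined by the context. Before the choice, a regression oracle supplies an affine estimate $\hat h_i:X\to[-1,1]$. The oracle guarantees
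\[
\E\sum_{i\le T}\big(\hat h_i(x_i)-h^*_i(x_i)\big)^2\le\mathcal R
\]
for a known $\mathcal R\ge1$. Regret is measured against the best $x$ for each context.

An exact design gives regret of order $\sqrt{dT\mathcal R}$, while the efficient algorithm of \cite{ZFLM} has a bound of order $d\sqrt{T\mathcal R}$. Their reweighting by estimated gaps is an affine choice of $c$. Our designs therefore close this gap for paths and flows, up to logarithms.

\begin{thm}
With expected time polynomial in the input size and $T$ per round, one can achieve expected regret $O(\sqrt{dT\mathcal R}\,\log(NT))$ on the $0/1$ flows of any network. On the node sets of the paths of any DAG, one can achieve $O(\sqrt{dT\mathcal R}\,\log^{3/2}N)$.
\end{thm}

\begin{proof}
We follow the argument of \cite{ZFLM}. Let $\Lambda\ge1$ be the bound of Theorem \ref{flows} or Theorem \ref{nodes} for $\rho=1+2\sqrt T$, and let $\eta=\sqrt{T/(\Lambda\mathcal R)}$.

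In round $i$ let $\hat x$ maximize $\hat h_i$. Put $\Delta(x)=\hat h_i(\hat x)-\hat h_i(x)$ and $c=1+\eta\Delta$, and compute a $\Lambda$-good measure $\xi$ for this $c$. Play according to $\xi$, and give the remaining probability $1-\xi(1)$ to $\hat x$.

Condition on the past and the context. Then $\E\Delta(x_i)=\xi(\Delta)\le1/\eta$. Put $h=h^*_i-\hat h_i$ and $\sigma^2=\E h(x_i)^2\ge\xi(h^2)$. For every $x\in X$, \eqref{good} gives
\[
h(x)\le\sqrt{\Lambda c(x)}\,\sigma\le\frac1\eta+\Delta(x)+\frac{\eta\Lambda\sigma^2}4 .
\]
Also $-\E h(x_i)\le\sigma\le1/\eta+\eta\sigma^2/4$. Hence
\[
h^*_i(x)-\E h^*_i(x_i)=h(x)-\Delta(x)+\E\Delta(x_i)-\E h(x_i)\le\frac3\eta+\frac{\eta\Lambda\sigma^2}2 .
\]
Summing over the rounds bounds the regret by $3T/\eta+\eta\Lambda\mathcal R/2=O(\sqrt{\Lambda T\mathcal R})$.
\end{proof}

\section{Conclusions}

For matroid bases, node-weighted paths and network flows, the exponential number of functionals costs at most a polylogarithmic factor in the number of measurements, under the D- and G-criteria. For paths, product measures already achieve this. For flows, Theorem \ref{round} reduces the choice of a design to the choice of its marginals.

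We do not know whether the logarithmic factors are necessary. Our guarantee for the trace criterion is limited to flows, and it weakens when short cycles are absent. Natural next cases are the common bases of two matroids, perfect matchings in nonbipartite graphs, and general totally unimodular systems. Simple paths in graphs with cycles also lie outside our results, since a flow may contain cycles disjoint from its path.

\end{document}
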